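\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Res}{Res}
\newcommand{\Block}{\mathrm{Block}}
\newcommand{\Stage}{\mathrm{Stage}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\allowdisplaybreaks

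\begin{document}
\title{\textbf{A dyadic reflected forward-backward splitting framework for nonmonotone operators with a monotone sum}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We propose a deterministic splitting framework for a sum of maximally monotone and Lipschitz continuous operators held by the agents of a network. The Lipschitz operators need not be monotone: only their sum must be. Suppose that a solution exists and that the network has a geometrically convergent averaging routine. Then the outputs converge strongly, and the residual is $O(1/k)$ after $O(k)$ evaluations and $O(k)$ communication rounds, with no logarithmic loss in $k$. The stepsize depends only on the Lipschitz constant $L$ of the mean operator. The largest individual constant $L_{\max}$ costs a factor $\log(2L_{\max}/L)$ in communication. On fixed graphs we prove a matching worst-case lower bound for span methods, including this factor. In contrast, every consistent time-invariant linear gossip method can cycle on this problem class, however small its stepsize, for all but finitely many symmetric mixing matrices on two agents.
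\end{abstract}

\section{Introduction}

Let $\cH$ be a real Hilbert space. We study the problem of finding $x\in\cH$ with
\begin{equation}\label{ABC}
0\in\sum_{i=1}^nA_i(x)+\sum_{i=1}^nB_i(x)+\sum_{i=1}^nC_i(x),
\end{equation}
where agent $i$ of a network holds a maximally monotone operator $A_i$, a cocoercive operator $B_i$ and a Lipschitz continuous operator $C_i$. Any of them may be zero. Splitting frameworks for \eqref{ABC} ask every $C_i$ to be monotone. This is a condition on how the data are divided among the agents, and we remove it. Put
\[
F_i=B_i+C_i,\qquad F=\frac1n\sum_{i=1}^nF_i .
\]

\begin{asm}\label{asm1}
Each $A_i$ is maximally monotone and each $F_i$ is $L_{\max}$-Lipschitz continuous on $\cH$. The mean $F$ is monotone and $L$-Lipschitz continuous, where $0<L\le L_{\max}$. Problem \eqref{ABC} has a solution.
\end{asm}

Here are two problems in which only the sum is monotone.

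\begin{example}\textbf{(Saddle-point problem with indefinite local terms)}
Consider
\[
\min_u\max_v\ \sum_{i=1}^n\big(g_i(u)+\Psi_i(u,v)-h_i(v)\big),
\]
where $g_i,h_i$ are proper, lower semicontinuous and convex, and $\Psi_i$ has a Lipschitz continuous gradient. Under a constraint qualification, the optimality condition is \eqref{ABC} with $A_i=\partial g_i\times\partial h_i$, $B_i=0$ and $C_i=(\nabla_u\Psi_i,-\nabla_v\Psi_i)$. The mean $F$ is monotone as soon as $\sum_i\Psi_i$ is convex-concave.
\end{example}

\begin{example}\label{game}\textbf{(Monotone game with partial information)}
Player $i$ minimizes a smooth function $f_i(x^1,\dots,x^n)$, convex in $x^i$, over $x^i$ in a nonempty closed convex set $X_i$. The players learn each other's decisions only through the network. The Nash equilibria solve \eqref{ABC} with $A_i$ the normal cone of $\{x:x^i\in X_i\}$, $B_i=0$ and
\[
C_i(x)=n\,(0,\dots,0,\nabla_if_i(x),0,\dots,0).
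\]
Here $F$ is the pseudo-gradient of the game. If it is monotone and $L$-Lipschitz continuous, we may take $L_{\max}=nL$. However, $C_i$ is not monotone unless $\nabla_if_i$ is independent of the other players' decisions.
\end{example}

When $n=1$, problem \eqref{ABC} is solved by the methods of Tseng \cite{Tseng} and of Malitsky and Tam \cite{FRB}. For a single monotone operator, anchoring gives the optimal residual rate $O(1/k)$ \cite{Lieder,Kim,YoonRyu}.

When $n$ is arbitrary and all $C_i$ vanish, \AA kerman et al.\ \cite{Anton} characterized the averaged frugal methods with minimal lifting. When each $C_i$ is monotone, reflection terms lead to the distributed methods of \cite{ring,minh,MT}. Zheng et al.\ \cite{Zheng} combined all three operator classes in one framework whose stepsizes use the individual constants. Recent linesearch and accelerated methods over networks are given in \cite{Atenas,NNT}. For strongly monotone local operators, Kovalev et al.\ \cite{Kovalev} obtained optimal communication bounds in terms of a common constant $L_{\max}$. These bounds grow linearly in $L_{\max}$.

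When only $F$ is monotone, the inequality $\langle F(x)-F(y),x-y\rangle\ge0$ is available only if all agents evaluate their operators at the same points. Any disagreement produces an error of first order, while the descent terms of the usual proofs are of second order. One remedy is exact aggregation along a spanning tree. This needs a fixed network and costs its diameter per evaluation. Another is an inner gossip loop of high accuracy at every iteration \cite{BSG,BRKG}, which multiplies the communication by a logarithm of the target accuracy. Monotone games have also been treated with vanishing stepsizes \cite{Lei} or under further hypotheses on the game \cite{Bianchi,Gadjov}.

This leaves the question whether a constant stepsize and a bounded amount of communication per evaluation can suffice. We show that they do not suffice for time-invariant linear gossip methods. They do suffice if the communication is bounded on average and follows a dyadic pattern.

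The contributions of this paper are the following.
\begin{itemize}
\item[(a)] Under Assumption \ref{asm1}, on any network with a geometrically convergent averaging routine, our framework converges strongly. Its residual is $O(1/k)$ after $O(k)$ evaluations and $O(k)$ rounds (Theorem \ref{network}). This covers private set-valued operators, time-varying and directed networks, and Example \ref{game}. To our knowledge, this rate was not known for gossip methods without monotonicity of the local operators.

\item[(b)] Let the graph be fixed, with condition number $\chi$, and let $R$ be the initial distance defined in Section \ref{Sect5}. For small $\varepsilon$, a residual $\varepsilon$ is reached in
\[
O\Big(\sqrt\chi\;\log\frac{2L_{\max}}{L}\;\frac{LR}{\varepsilon}\Big)
\]
rounds. For $\chi\ge64$, no span method improves this in the worst case by more than an absolute constant, even if every $F_i$ is monotone (Theorem \ref{lower}). So the worst-case price of unequal individual constants is logarithmic.

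\item[(c)] With only a monotone sum, the framework of \cite{Zheng} can diverge for arbitrarily small Lipschitz constants, unless it evaluates all the $C_i$ at one common point (Theorem \ref{zheng}). Every consistent time-invariant linear gossip method has a periodic orbit away from the solutions on some two-agent instance. This holds at every stepsize and for all but finitely many symmetric mixing matrices (Theorem \ref{cycle}).
\end{itemize}

Section \ref{Sect2} fixes the notation and the communication model. Section \ref{Sect3} states the framework, and Section \ref{Sect4} proves its convergence. Section \ref{Sect5} contains the upper and lower complexity bounds for \eqref{ABC}. The results in (c) are proved in the Appendix.

\section{Preliminaries}\label{Sect2}

We use the terminology of \cite{BC}. If $T$ is maximally monotone, then $J_T=(\Id+T)^{-1}$ and $\Id-J_T$ are everywhere defined and nonexpansive. Adding a monotone Lipschitz continuous operator with full domain preserves maximal monotonicity. If $T$ is maximally monotone and $\mu$-strongly monotone, then $T^{-1}$ is everywhere defined and $1/\mu$-Lipschitz continuous.

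For $\tau>0$ and vectors $g,d$ of a Hilbert space, set
\[
\varphi_\tau(g,d)=\langle g,d\rangle-\tau\|g\|^2 .
\]

\begin{fact}\label{fact}
For all $g_1,g_2,d_1,d_2$,
\begin{align*}
\varphi_{2\tau}\big(g_2+\tfrac12g_1,\;d_2+\tfrac12d_1+\tau g_1\big)
={}&\tfrac12\varphi_\tau(g_1,d_1)+2\varphi_\tau(g_2,d_2)\\
&+\big\langle g_2-\tfrac12g_1,\;\tfrac12d_1-\tau g_1-d_2\big\rangle .
\end{align*}
Indeed, both sides expand to
\[
\langle g_2,d_2\rangle+\tfrac12\langle g_2,d_1\rangle+\tfrac12\langle g_1,d_2\rangle+\tfrac14\langle g_1,d_1\rangle-\tau\langle g_1,g_2\rangle-2\tau\|g_2\|^2 .
\]
\end{fact}

\begin{lem}\label{tikh}
Let $T$ be maximally monotone with $\zer T\neq\emptyset$, and let $z^*$ be the projection of a point $z^0$ onto $\zer T$. For $\lambda>0$, let $z(\lambda)$ be the zero of $T+\lambda(\Id-z^0)$. Then $z(\lambda)$ lies in the closed ball with diameter $[z^0,z^*]$, and $z(\lambda)\to z^*$ strongly as $\lambda\downarrow0$.
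\end{lem}
\begin{proof}
Monotonicity gives $\langle z^0-z(\lambda),z(\lambda)-z^*\rangle\ge0$, which is the first claim. The second is \cite[Theorem 23.44]{BC}.
\end{proof}

Let $V$ be a closed subspace of a real Hilbert space $\cK$, with orthogonal projection $\Pi$. We write
\[
\bar u=\Pi u,\qquad u^\perp=u-\bar u .
\]

\begin{dfn}\label{avg}
(Averaging routine). An averaging routine with averaging time $\theta$ takes $u\in\cK$ and $\delta\in(0,1/2]$. After at most $\theta\log_2(1/\delta)$ communication rounds, it returns a vector $\Av_\delta(u)$ such that
\begin{equation}\label{av}
\|\Av_\delta(u)-\bar u\|\le\delta\|u^\perp\| .
\end{equation}
It may be nonlinear and may change from call to call. It is \emph{mean-preserving} if $\Pi\Av_\delta(u)=\bar u$ always holds.
\end{dfn}

\begin{rem}\label{gossip}
Equip $\cH^n$ with the norm $\|\mathbf x\|^2=\frac1n\sum_i\|x_i\|^2$, and let $V$ be the space of constant tuples, which we identify with $\cH$. In one round, every agent sends one vector to its neighbours. The following routines are standard.
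\begin{itemize}
\item[(1)] Take a fixed connected weighted graph. Let $\chi$ be the ratio of the largest to the smallest positive eigenvalue of its Laplacian. Chebyshev acceleration gives $\theta=O(\sqrt\chi)$ \cite{Scaman}.
\item[(2)] Take time-varying connected graphs whose Laplacians $\mathcal L_t$ have their positive eigenvalues in $[1/\chi,1]$. Multiplying by the matrices $I-\mathcal L_t$ gives $\theta=O(\chi)$.
\item[(3)] On uniformly strongly connected time-varying directed graphs, push-sum converges geometrically \cite{NO}; it also transmits one scalar weight. Its output is linear in $u$ and exact on $V$, so \eqref{av} holds with a finite $\theta$.
\end{itemize}
The first two routines are mean-preserving.
\end{rem}

\section{Dyadic reflected forward-backward splitting algorithm}\label{Sect3}

We state the framework for an inclusion on a subspace $V$ that can be reached only through an averaging routine. Section \ref{Sect5} puts \eqref{ABC} in this form.

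\subsection{Algorithm}

The stepsize is absorbed into the operators.

\begin{asm}\label{asm3}
The operators $\cA:\cK\rightrightarrows\cK$ and $\cF:\cK\to\cK$ and the number $\Lambda\ge1$ satisfy:
\begin{itemize}
\item[(a)] $\cA$ is maximally monotone, and $J=J_{\cA}$ maps $V$ into $V$.
\item[(b)] $\cF$ is $\Lambda/4$-Lipschitz continuous on $\cK$.
\item[(c)] The restriction of $\Pi\cF$ to $V$ is monotone and $1/4$-Lipschitz continuous.
\end{itemize}
\end{asm}

Fix $z^0\in V$. Throughout, $\cG$ denotes an operator
\[
\cG=\cF+\lambda(\Id-z^0),\qquad 0\le\lambda\le\tfrac14 .
\]
Thus $\cG$ is $\Lambda$-Lipschitz continuous, and $\Pi\cG$ is monotone and $1/2$-Lipschitz continuous on $V$. Define
\[
T_{\cG}:V\rightrightarrows V,\qquad T_{\cG}(z)=(\cA z\cap V)+\Pi\cG z .
\]
By (a) and Minty's theorem, $z\mapsto\cA z\cap V$ is maximally monotone on $V$. Hence so is $T_{\cG}$. The aim is to find a zero of $T_{\cF}$. The parameters are
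\begin{equation}\label{par}
\tau_j=2^{j-1},\qquad \delta_j=2^{-7j-13}\Lambda^{-2},\qquad j=0,1,2,\dots
\end{equation}

\begin{alg}\label{Alg}\leavevmode
\par\smallskip\hrule\smallskip
\noindent\textbf{Procedure} $\Block_0(x,s)$: return $x-\cG x+s$.

\smallskip
\noindent\textbf{Procedure} $\Block_{j+1}(x,s)$: compute $u_1=\Block_j(x,s)$ and
\begin{equation}\label{merge}
\left\{
\begin{aligned}
p&=\Av_{\delta_j}(u_1),\qquad y=Jp,\qquad g=p-y+\cG y-s,\\
x'&=\Av_{\delta_j}\big(\tfrac12(x+y)-\tau_jg\big),\\
s'&=\cG x'-\Av_{\delta_j}\big(\cG x'-s-\tfrac12g\big),
\end{aligned}
\right.
\end{equation}
and return $\Block_j(x',s')$.

\smallskip
\noindent\textbf{Procedure} $\Stage_K(x,h)$: return $(p,y,s)$, where
\[
s=\cG x-\Av_{\delta_K}(\cG x-h),\qquad p=\Av_{\delta_K}\big(\Block_K(x,s)\big),\qquad y=Jp .
\]
\noindent 1: \textbf{Input:} $y^6=z^0$.\\
2: \textbf{for} $K=7,8,\dots$ \textbf{do}\\
3: \qquad $(p^K,y^K,s^K)=\Stage_K(y^{K-1},0)$ with $\cG=\cF+2^{5-K}(\Id-z^0)$.\\
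4: \textbf{end for}
\par\smallskip\hrule
\end{alg}

\begin{rem}\label{cost}
\begin{itemize}
\item[(1)] Call \eqref{merge} a step of level $j$. The procedure $\Block_K$ performs $2^K-1$ steps, and their levels follow the ruler sequence $0,1,0,2,0,1,0,3,\dots$. Exactly $2^{K-1-j}$ of them have level $j$. So accurate averaging is rare.
\item[(2)] The value $\cG x$ is already known whenever $\Block_0(x,s)$ is called. Hence $\Stage_K$ uses $2^K$ resolvents and fewer than $2^{K+1}$ evaluations of $\cF$. It stores $O(K)$ vectors.
\item[(3)] We have $\sum_{j\ge0}2^{-1-j}=\sum_{j\ge0}j2^{-1-j}=1$. So, for $K\ge7$, the number of rounds in $\Stage_K$ is at most
\[
3\theta\,2^K(20+2\log_2\Lambda)+2\theta(7K+13+2\log_2\Lambda)\le8\theta\,2^K(10+\log_2\Lambda).
\]
\end{itemize}
\end{rem}

\subsection{Relationship with some existing methods}

\begin{itemize}
\item[(i)] Let $V=\cK$ and $s=0$. A step of level $0$ computes the forward-backward point $y=J(x-\cG x)$ and the vector $g=x-y+(\cG y-\cG x)$. The last difference is the reflection term of \cite{Tseng,Zheng}, and $x-g$ is Tseng's iterate. The inequality $\varphi_{1/2}(g,x-y)\ge0$ is the limiting case of the relative error test of Solodov and Svaiter \cite{SS}.

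\item[(ii)] The component $\bar s$ shifts the operator by a constant. The component $s^\perp$ follows $(\cG x)^\perp$, as in gradient tracking \cite{NOS}.

\item[(iii)] The midpoint in \eqref{merge} is an anchoring step \cite{Lieder,Kim}. Yoon and Grimmer \cite{YG} developed a theory of composing optimal fixed-point methods into longer optimal ones, and with exact averaging our recursion is a composition of this kind. The point needed here is that the accuracy of a step has to depend only on its level, and not on the total number of steps. This is the content of Lemma \ref{key}.

\item[(iv)] The framework of \cite{Zheng}, and gradient tracking with a fixed number of gossip steps, repeat the same linear operations in every iteration. The Appendix shows why such methods cannot replace Algorithm \ref{Alg}.
\end{itemize}

\section{Convergence analysis}\label{Sect4}

Assumption \ref{asm3} is in force throughout this section. To a call $u=\Block_j(x,s)$ we attach the following vectors of $V$, which the algorithm never computes:
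\[
\hat y=J\bar u,\qquad \hat v=\bar u-\hat y+\Pi\cG\hat y\in T_{\cG}(\hat y),\qquad \hat g=\hat v-\bar s,\qquad \hat d=\bar x-\hat y .
\]
The disagreement of the input and the size of the call are
\[
E=\Lambda\|x^\perp\|+\|(\cG x-s)^\perp\|,\qquad
Z=\max\big\{\|\hat d\|,\ \tau_j\|\hat g\|,\ \|u^\perp\|,\ E\big\}.
\]
The following lemma is the core of the analysis.

\begin{lem}\label{key}
Let $\kappa_j=2^{-6j-2}$. Every call $u=\Block_j(x,s)$ satisfies
\begin{equation}\label{keyineq}
\varphi_{\tau_j}(\hat g,\hat d)+\frac{E^2}{\tau_j}\ge\kappa_jZ^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $j=0$. Then $\hat g=\hat d+r$ with $r=\Pi\cG\hat y-\Pi\cG x$. Inserting $\Pi\cG\bar x$ gives $\|r\|\le\frac12\|\hat d\|+E$. Therefore
\[
\varphi_{1/2}(\hat g,\hat d)+2E^2=\tfrac12\|\hat d\|^2-\tfrac12\|r\|^2+2E^2\ge\tfrac14\big(\|\hat d\|^2+4E^2\big).
\]
Also $\|u^\perp\|\le E$ and $\frac12\|\hat g\|\le\frac34\|\hat d\|+\frac12E$. So $Z^2\le\|\hat d\|^2+4E^2$, and \eqref{keyineq} holds.

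Assume \eqref{keyineq} for $j$, and consider a call of $\Block_{j+1}(x,s)$. Subscripts $1$ and $2$ refer to its two calls of $\Block_j$. In particular, $E=E_1$ and $(u,\hat y,\hat v)=(u_2,\hat y_2,\hat v_2)$. Write $\tau=\tau_j\ge\frac12$, $\delta=\delta_j$ and
\[
\epsilon=32\tau\Lambda^2\delta=\kappa_j/128 .
\]
With exact averaging, $x'$ and $\bar s'$ would equal
\[
x^\circ=\bar x-\tfrac12\hat d_1-\tau\hat g_1\in V,\qquad s^\circ=\bar s+\tfrac12\hat g_1\in V .
\]
Put $\alpha=\bar x'-x^\circ$ and $\beta=\bar s'-s^\circ$. We first show that
\begin{equation}\label{small}
\|\alpha\|\le\epsilon Z_1,\qquad \tau\|\beta\|\le\epsilon Z_1,\qquad E_2\le\epsilon Z_1 .
\end{equation}

By \eqref{av}, $\|p-\bar u_1\|\le\delta Z_1$. Let $\tilde g=\bar u_1-\hat y_1+\cG\hat y_1-s$. As $J$ and $\Id-J$ are nonexpansive,
\[
\|y-\hat y_1\|\le\delta Z_1,\qquad \|g-\tilde g\|\le2\Lambda\delta Z_1 .
\]
Moreover, $\Pi\tilde g=\hat g_1$ and $\|\tilde g^\perp\|=\|(\cG\hat y_1-s)^\perp\|\le\Lambda\|\hat d_1\|+E\le2\Lambda Z_1$. Hence
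\begin{equation}\label{gbound}
\|\bar g-\hat g_1\|\le2\Lambda\delta Z_1,\qquad \|g^\perp\|\le3\Lambda Z_1 .
\end{equation}
For $m=\frac12(x+y)-\tau g$, it follows that $\|\bar m-x^\circ\|\le3\tau\Lambda\delta Z_1$ and $\|m^\perp\|\le5\tau\Lambda Z_1$. Since $x'=\Av_\delta(m)$, we obtain
\begin{equation}\label{xbound}
\|x'-x^\circ\|\le8\tau\Lambda\delta Z_1 .
\end{equation}
This bounds both $\|\alpha\|$ and $\|(x')^\perp\|$. Together with $\|x^\circ-\bar x\|\le\frac32Z_1$, it also gives $\|x'-\bar x\|\le2Z_1$. So $t=\cG x'-s-\frac12g$ satisfies
\[
\|t^\perp\|\le\Lambda\|x'-\bar x\|+E+\tfrac12\|g^\perp\|\le5\Lambda Z_1 .
\]
Now $\cG x'-s'=\Av_\delta(t)$ and $s'=s+\frac12g+t-\Av_\delta(t)$. By \eqref{av} and \eqref{gbound},
\[
\|(\cG x'-s')^\perp\|\le5\Lambda\delta Z_1,\qquad \|\beta\|\le6\Lambda\delta Z_1 .
\]
With \eqref{xbound}, we get $E_2\le18\tau\Lambda^2\delta Z_1$. This proves \eqref{small}.

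Next, put
\[
g^\circ=\hat v_2-s^\circ=\hat g_2+\beta,\qquad d^\circ=x^\circ-\hat y_2=\hat d_2-\alpha .
\]
The definitions of $x^\circ$ and $s^\circ$ give
\begin{equation}\label{parent}
\begin{aligned}
\hat g&=g^\circ+\tfrac12\hat g_1,&\qquad \hat d&=d^\circ+\tfrac12\hat d_1+\tau\hat g_1,\\
\hat v_2-\hat v_1&=g^\circ-\tfrac12\hat g_1,& \hat y_2-\hat y_1&=\tfrac12\hat d_1-\tau\hat g_1-d^\circ .
\end{aligned}
\end{equation}
Both $(\hat y_1,\hat v_1)$ and $(\hat y_2,\hat v_2)$ lie in the graph of the monotone operator $T_{\cG}$. Thus Fact \ref{fact} yields
\begin{equation}\label{compose}
\varphi_{2\tau}(\hat g,\hat d)\ge\tfrac12\varphi_\tau(\hat g_1,\hat d_1)+2\varphi_\tau(g^\circ,d^\circ).
\end{equation}
Let $Y=\max\{Z_1,Z_2\}$. By \eqref{small},
\begin{align*}
\big|\varphi_\tau(g^\circ,d^\circ)-\varphi_\tau(\hat g_2,\hat d_2)\big|
&=\big|\langle\beta,\hat d_2-\tau\hat g_2\rangle-\langle\hat g_2+\beta,\alpha+\tau\beta\rangle\big|\\
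&\le6\epsilon Y^2/\tau\le12\epsilon Y^2 .
\end{align*}
Insert this into \eqref{compose} and apply the induction hypothesis to both calls:
\begin{align*}
\varphi_{2\tau}(\hat g,\hat d)+\frac{E^2}{2\tau}
&\ge\tfrac12\kappa_jZ_1^2+2\kappa_jZ_2^2-\frac{2E_2^2}{\tau}-24\epsilon Y^2\\
&\ge\big(\tfrac12\kappa_j-28\epsilon\big)Y^2\ge\tfrac14\kappa_jY^2 .
\end{align*}
Finally, \eqref{small} and \eqref{parent} give $\|\hat d\|\le(\frac52+\epsilon)Y$ and $2\tau\|\hat g\|\le(3+2\epsilon)Y$. Also $\|u^\perp\|\le Y$ and $E\le Y$. Hence $Z\le4Y$, and \eqref{keyineq} holds for $j+1$ with $\kappa_{j+1}=\kappa_j/64$.
\end{proof}

We measure a point $p\in\cK$, with $y=Jp$ and so $p-y\in\cA y$, by
\[
\res_{\cG}(p)=\|\Pi(p-y+\cG y)\|+\Lambda\|y^\perp\| .
\]
The second lemma describes the effect of one stage.

\begin{lem}\label{stage}
Let $K\ge7$. Suppose that $T_{\cG}$ is $\mu$-strongly monotone with $\mu\tau_K\ge16$, and let $z$ be its zero. Define
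\[
\Delta(x)=\|\bar x-z\|+\Lambda\|x^\perp\|,\qquad \Theta(h)=\|(\cG z-h)^\perp\| .
\]
Let $\bar h=0$, $(p,y,s)=\Stage_K(x,h)$ and $G=\Delta(x)+\tau_K\delta_K\Theta(h)$. Then
\[
\Delta(y)\le\frac G4,\qquad \res_{\cG}(p)\le\frac{4G}{\tau_K},\qquad \Theta(s)\le2\Lambda\Delta(x)+\delta_K\Theta(h).
\]
\end{lem}

\begin{proof}
We drop the subscript $K$ and put $\eta=\tau\delta(\Theta(h)+\Lambda\Delta(x))$. We have $\|\cG x-\cG z\|\le\Lambda\Delta(x)$. So \eqref{av} and $\bar h=0$ give
\[
\|\bar s\|\le\eta/\tau,\qquad \|(\cG x-s)^\perp\|\le\eta/\tau .
\]
The second inequality implies the bound on $\Theta(s)$.

Let $z_s=T_{\cG}^{-1}(\bar s)$, so that $\|z_s-z\|\le\eta/16$. Consider the call $u=\Block_K(x,s)$, and put
\[
\rho=\|\bar x-z_s\|+E\le\Delta(x)+\eta .
\]
Since $2\tau\delta\Lambda\le1$, we have $\rho+\eta\le2G$. Monotonicity gives $\langle\hat g,\hat y-z_s\rangle\ge0$. Therefore Lemma \ref{key} implies
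\[
\tau^2\|\hat g\|^2+\kappa\tau Z^2\le\tau\|\hat g\|\,\|\bar x-z_s\|+E^2 .
\]
It follows that $\tau\|\hat g\|\le\rho$, and then that $\kappa\tau Z^2\le\rho^2$. Strong monotonicity gives $\|\hat y-z_s\|\le\|\hat g\|/\mu\le\rho/16$. Using \eqref{par} for the last estimate, we arrive at
\[
\|\hat v\|\le\frac{2G}\tau,\qquad \|\hat y-z\|\le\frac G8,\qquad
\Lambda\|p-\bar u\|\le\frac{\Lambda\delta\rho}{\sqrt{\kappa\tau}}\le\frac{G}{16\tau}.
\]
Since $J$ and $\Id-J$ are nonexpansive,
\[
\Delta(y)\le\|\hat y-z\|+2\Lambda\|p-\bar u\|,\qquad \res_{\cG}(p)\le\|\hat v\|+3\Lambda\|p-\bar u\| .
\]
The two remaining bounds follow.
\end{proof}

We can now prove the convergence of Algorithm \ref{Alg}.

\begin{theorem}\label{main}
Let Assumption \ref{asm3} hold and let $\zer T_{\cF}\ne\emptyset$. Let $z^*$ be the projection of $z^0$ onto $\zer T_{\cF}$, and put $R=\|z^*-z^0\|$ and $H_0=\|(\cF z^0)^\perp\|$.
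\begin{itemize}
\item[\rm(i)] For every $K\ge7$ and $k=2^K$, Algorithm \ref{Alg} satisfies
\[
\res_{\cF}(p^K)\le\frac{64R}{k}+\frac{16H_0}{\Lambda^2k^3}.
\]
\item[\rm(ii)] The sequence $\{y^K\}$ converges strongly to $z^*$.
\item[\rm(iii)] Suppose also that $T_{\cF}$ is $\mu$-strongly monotone and that the averaging routine is mean-preserving. Fix $\cG=\cF$ and $K\ge7$ with $\mu\tau_K\ge16$. Starting from $(x_0,h_0)=(z^0,0)$, let $(p_{t+1},x_{t+1},h_{t+1})=\Stage_K(x_t,h_t)$. Then
\[
\|x_t-z^*\|\le2^{-t}\Big(R+\frac{H_0}{8\Lambda}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) and (ii). In stage $K$, the operator $T_{\cG}$ is strongly monotone with modulus $2^{5-K}=16/\tau_K$. Let $z_K$ be its zero, and let $G_K$ be the number $G$ of Lemma \ref{stage}. Set $z_6=z^0$ and $G_6=0$. By Lemma \ref{tikh},
\[
\|z_K-z^0\|\le R,\qquad \|z_K-z_{K-1}\|\le R,\qquad z_K\to z^* .
\]
In this stage, $\Theta(0)=\|(\cF z_K)^\perp\|\le H_0+\Lambda R$ and $\tau_K\delta_K\le2^{-6K}\Lambda^{-2}$. Apply Lemma \ref{stage} to stage $K-1$, or use $y^6=z_6$ if $K=7$. This gives
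\[
G_K\le\tfrac14G_{K-1}+\|z_K-z_{K-1}\|+2^{-6K}\big(R+H_0/\Lambda^2\big).
\]
Consequently $G_K\to0$ and $G_K\le2R+4^{-K}H_0/\Lambda^2$. Since $\|y^K-z_K\|\le G_K/4$, we obtain (ii). Moreover,
\[
\res_{\cF}(p^K)\le\res_{\cG}(p^K)+\frac{16}{\tau_K}\|y^K-z^0\|\le\frac{16R+8G_K}{\tau_K}.
\]
As $\tau_K=k/2$, this proves (i).

(iii) Mean preservation gives $\bar h_{t+1}=\bar h_t=0$, so Lemma \ref{stage} applies at every stage, with $z=z^*$. Let $U_t=\Delta(x_t)+\Theta(h_t)/(8\Lambda)$. Then
\[
U_{t+1}\le\tfrac12\Delta(x_t)+\Big(\frac{\tau_K\delta_K}4+\frac{\delta_K}{8\Lambda}\Big)\Theta(h_t)\le\tfrac12U_t .
\]
It remains to note that $\|x_t-z^*\|\le U_t$ and $U_0=R+H_0/(8\Lambda)$.
\end{proof}

\section{Complexity on networks}\label{Sect5}

We first choose the operators and parameters for problem \eqref{ABC}. We then show that the resulting complexity is optimal among span methods on fixed graphs.

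\subsection{Setting and selection of parameters}

Let Assumption \ref{asm1} hold, and let all agents start from the same $x^0\in\cH$. On $\cH^n$ we use the norm of Remark \ref{gossip}. Write $\mathbf F(\mathbf x)=(F_1(x_1),\dots,F_n(x_n))$ and
\[
\Lambda=\frac{L_{\max}}L,\qquad H^2=\frac1n\sum_{i=1}^n\|F_i(x^0)-F(x^0)\|^2 .
\]

\noindent\textbf{(I) A common set-valued operator.} Suppose that $A_1=\dots=A_n=A$. Take $\cK=\cH^n$, let $V$ be the constant tuples, and set
\[
\cA(\mathbf x)=\frac1{4L}\prod_{i=1}^nA(x_i),\qquad \cF=\frac{1}{4L}\mathbf F,\qquad z^0=x^0 .
\]
Assumption \ref{asm3} holds, and $T_{\cF}=(A+F)/(4L)$. As $A$ has convex values, the zeros of $T_{\cF}$ are the solutions of \eqref{ABC}. So $R$ is the distance from $x^0$ to the solution set. From the output $(p,y)$ of a stage, agent $i$ reads $x_i=\xi_i=y_i$ and $a_i=4L(p_i-y_i)$.

\medskip
\noindent\textbf{(II) Private set-valued operators.} In general, take $\cK=\cH^n\times\cH^n$, $V=\{(\mathbf x,\mathbf w):\mathbf x\text{ is constant}\}$, $z^0=(x^0,0)$ and
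\[
\cA(\mathbf x,\mathbf w)=\{0\}\times\frac18\prod_{i=1}^nA_i^{-1}(Lw_i),\qquad
\cF(\mathbf x,\mathbf w)=\frac18\Big(\frac{\mathbf F(\mathbf x)}L+\mathbf w,\,-\mathbf x\Big).
\]
Only the first component is averaged. The resolvent is
\[
J(\mathbf x,\mathbf q)=(\mathbf x,\mathbf w),\qquad w_i=q_i-\tfrac18\xi_i,\qquad \xi_i=J_{(8/L)A_i}(8q_i),
\]
and it maps $V$ into $V$. The map $(\mathbf x,\mathbf w)\mapsto(\mathbf w,-\mathbf x)$ is a skew isometry, so parts (b) and (c) of Assumption \ref{asm3} hold as well. The zeros of $T_{\cF}$ are the pairs $(x^*,\mathbf a^*/L)$ with $a_i^*\in A_i(x^*)$ and $\frac1n\sum_ia_i^*+F(x^*)=0$. Hence
\[
R^2=\min\Big\{\|x^*-x^0\|^2+\frac1{nL^2}\sum_{i=1}^n\|a_i^*\|^2\Big\},
\]
where the minimum is over these pairs. From the last resolvent of a stage, agent $i$ reads $x_i$, $\xi_i$ and $a_i=Lw_i$.

\medskip
In both settings, $J$ and $\cF$ are evaluated without communication, and $a_i\in A_i(\xi_i)$. With $\bar x=\frac1n\sum_ix_i$, define the residual
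\[
\Res=\Big\|\frac1n\sum_{i=1}^na_i+F(\bar x)\Big\|+L\|\boldsymbol\xi-\bar x\|+L_{\max}\|\mathbf x-\bar x\| .
\]
If it vanishes, then all $x_i$ and $\xi_i$ equal one solution of \eqref{ABC}.

\begin{theorem}\label{network}
Let Assumption \ref{asm1} hold, and let the network have an averaging routine with averaging time $\theta$. Run Algorithm \ref{Alg} in setting {\rm(I)} or {\rm(II)}.
\begin{itemize}
\item[\rm(i)] Let $K\ge7$ and $k=2^K$. By the end of stage $K$, agent $i$ has used at most $2k$ resolvents of $A_i$ and $4k$ evaluations of $F_i$. The network has used at most $16\,\theta k(10+\log_2\Lambda)$ rounds, and
\[
\Res\le\frac{768LR}{k}+\frac{24H}{\Lambda^2k^3}.
\]
\item[\rm(ii)] As $K\to\infty$, all $x_i$ and $\xi_i$ converge strongly to one solution of \eqref{ABC}.
\item[\rm(iii)] In setting {\rm(I)}, let $F$ be $\mu$-strongly monotone and let the routine be mean-preserving. After $t$ stages, the variant of Theorem \ref{main}{\rm(iii)} satisfies
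\[
\|\mathbf x-x^*\|\le2^{-t}\Big(R+\frac{H}{32L_{\max}}\Big).
\]
With the least admissible $K$, each stage takes $O(L/\mu)$ evaluations per agent and $O(\theta\log(2\Lambda)L/\mu)$ rounds.
\end{itemize}
\end{theorem}

\begin{proof}
The counts in (i) follow by summing those of Remark \ref{cost} over the stages. The Lipschitz continuity of the $F_i$ and $L\le L_{\max}$ give
\[
\Res\le\Big\|\frac1n\sum_{i=1}^n\big(a_i+F_i(x_i)\big)\Big\|+L\|\boldsymbol\xi-\mathbf x\|+3L\Lambda\|\mathbf x-\bar x\| .
\]
In setting (I), the right side is at most $4L\res_{\cF}(p^K)$, and $H_0=H/(4L)$. In setting (II),
\[
\Pi(p-y+\cF y)=\frac18\Big(\frac1{nL}\sum_{i=1}^n\big(a_i+F_i(x_i)\big),\ \boldsymbol\xi-\mathbf x\Big).
\]
So the right side is at most $12L\res_{\cF}(p^K)$, and $H_0=H/(8L)$. Now (i) follows from Theorem \ref{main}(i). Part (ii) follows from Theorem \ref{main}(ii) and $\Res\to0$. In (iii), $T_{\cF}$ has modulus $\mu/(4L)\le1/4$, so the least admissible $K$ satisfies $2^K<256L/\mu$. Apply Theorem \ref{main}(iii) and Remark \ref{cost}.
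\end{proof}

\begin{rem}\label{compl}
Suppose that $H\le L_{\max}R$ and $\varepsilon\le LR$. Then $\Res\le\varepsilon$ is reached with $O(LR/\varepsilon)$ evaluations per agent and $O(\theta\log(2\Lambda)LR/\varepsilon)$ rounds, with absolute constants. For arbitrary $H$ and $R>0$, the same holds for all small $\varepsilon$. In Example \ref{game}, the logarithmic factor is $\log(2n)$.

The agents must know $L$, $L_{\max}$ and the parameters of the averaging routine, and each stores $O(\log k)$ vectors. The numerical constants have not been optimized, and we make no claim about practical speed.
\end{rem}

\subsection{A matching lower bound}

Let $A_i=0$ and $x^0=0$. In a \emph{span method}, each agent stores a linear subspace of $\cH$, initially $\{0\}$. Between rounds, agent $i$ may add $F_i(x)$ or $J_{\gamma F_i}(x)$ to it, for any stored $x$ and any $\gamma>0$, as often as it wishes. In a round, it adds the whole subspaces of its neighbours. Its output $x_i$ must be a stored vector. With Chebyshev averaging, Algorithm \ref{Alg} is such a method.

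The proof below splits a chain between two distant groups of agents, as in \cite{AS,Scaman,BSG}. The logarithmic factor comes from the choice of the graph.

\begin{theorem}\label{lower}
Let $\chi\ge64$, $L_{\max}\ge L>0$, $R>0$ and $0<\varepsilon\le LR/32$. There are a weighted graph with condition number at most $\chi$, and monotone affine operators $F_i$ on a Euclidean space, with the following properties. Assumption \ref{asm1} holds with $A_i=0$, the unique solution has norm $R$, and $H\le L_{\max}R$. Every span method needs at least
\[
\frac1{128}\sqrt\chi\;\log_2\frac{2L_{\max}}L\;\frac{LR}\varepsilon
\]
rounds, and at least $LR/(8\varepsilon)$ successive evaluations, to reach $\|F(\bar x)\|\le\varepsilon$.
\end{theorem}

\begin{proof}
\emph{The graph.} Put $\ell=\lfloor\sqrt\chi/8\rfloor\ge\sqrt\chi/16$ and $q=2+\lfloor\log_2\Lambda\rfloor$. Arrange layers $t=-q\ell,\dots,-1,1,\dots,q\ell$ in this order. Layer $t$ has $n_t=2^{q-\lceil|t|/\ell\rceil}$ agents. Join all pairs of agents in consecutive layers $t,t'$ by edges of weight $1/\max\{n_t,n_{t'}\}$.

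The weighted degrees lie in $[1/2,2]$, so the Laplacian has norm at most $4$. A function supported on one layer and with sum zero is an eigenvector, with eigenvalue at least $1/2$. It remains to consider functions with a constant value $f_t$ on each layer. Their Dirichlet form is
\[
\mathcal E=\sum_{t,t'\text{ consecutive}}\min\{n_t,n_{t'}\}(f_t-f_{t'})^2 ,
\]
with each pair counted once. Subtract a constant so that $f_1+f_{-1}=0$, and set $f_0=0$. Let
\[
X_+=\sum_{t\ge1}n_tf_t^2,\qquad \mathcal E_+=\sum_{t\ge1}n_t(f_t-f_{t-1})^2,
\]
and define $X_-$ and $\mathcal E_-$ symmetrically. Then $\mathcal E_++\mathcal E_-\le\mathcal E$. For $t\ge1$, the sizes $n_t$ are nonincreasing and $\sum_{s\ge t}n_s\le2\ell n_t$. Summation by parts and the Cauchy--Schwarz inequality give
\[
X_+=\sum_{t\ge1}(f_t^2-f_{t-1}^2)\sum_{s\ge t}n_s\le4\ell\sqrt{\mathcal E_+X_+}.
\]
The same holds for $X_-$, so $X_++X_-\le16\ell^2\mathcal E$. Thus the smallest positive eigenvalue is at least $1/(16\ell^2)$, and the condition number is at most $64\ell^2\le\chi$.

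Let $I_1$ and $I_2$ be the agents of the first $\ell$ and of the last $\ell$ layers. Each group is a fraction $\varrho=1/(2^{q+1}-2)\ge1/(8\Lambda)$ of all agents. Their distance in the graph is
\[
D=2(q-1)\ell+1\ge\tfrac1{16}\sqrt\chi\,\log_2(2\Lambda).
\]

\emph{The operators.} Let $r$ be the largest integer smaller than $LR/(8\varepsilon)$. Let $\cH=\mathbb R^{2r}$ and $b=R/\sqrt r$. Let $S_1$ and $S_2$ be the sums of the matrices $e_{t+1}e_t^\top-e_te_{t+1}^\top$, $1\le t<2r$, over odd and over even $t$, respectively. They are skew and have norm $1$. Define
\[
F_i(x)=\frac L{8\varrho}(S_1x-be_1)\quad(i\in I_1),\qquad F_i(x)=\frac L{8\varrho}S_2x\quad(i\in I_2),
\]
and $F_i=0$ otherwise. These operators are monotone and $L_{\max}$-Lipschitz continuous, and $H\le L_{\max}b\le L_{\max}R$. Their mean $F(x)=\frac L8((S_1+S_2)x-be_1)$ is $L$-Lipschitz continuous. Its unique zero is $-b(e_2+e_4+\dots+e_{2r})$, which has norm $R$.

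The $r$ odd coordinates of $(S_1+S_2)x-be_1$ add up to $-\langle x,e_{2r}\rangle-b$. So $\langle x,e_{2r}\rangle=0$ implies $\|F(x)\|\ge LR/(8r)>\varepsilon$.

\emph{The count.} Let $V_t=\operatorname{span}\{e_1,\dots,e_t\}$. The local operations of $I_1$ preserve $V_t$ for even $t\ge2$, and those of $I_2$ preserve it for odd $t$. The other agents preserve every $V_t$. Let $2\le t<2r$. The first agent to leave $V_t$ belongs to the group that preserves $V_{t-1}$, and so it already holds a vector outside $V_{t-1}$. Only the other group can leave $V_{t-1}$ by a local operation. Hence the first exit from $V_t$ comes at least $D$ rounds, and at least one evaluation, after the first exit from $V_{t-1}$.

Leaving $V_{2r-1}$ therefore takes at least $(2r-2)D$ rounds and $2r-2$ successive evaluations. Finally, $2r-2\ge LR/(4\varepsilon)-4\ge LR/(8\varepsilon)$.
\end{proof}

When $A_i=0$ we have $\Res\ge\|F(\bar x)\|$. So Theorem \ref{lower} matches both bounds of Remark \ref{compl}, with $\theta=O(\sqrt\chi)$, up to absolute constants.

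\appendix
\section*{Appendix: Failure of time-invariant schemes}
\setcounter{section}{1}\setcounter{subsection}{0}\setcounter{theorem}{0}

Throughout this appendix, $A_i=B_i=0$. We identify $\mathbb R^2$ with $\mathbb C$, and $\mathbf 1$ denotes a vector of ones.

\subsection{The reflected forward-backward framework}

With $l$ Lipschitz operators $\mathbf C=(C_1,\dots,C_l)$ and a constant relaxation parameter $\gamma$, \cite[Algorithm 3.1]{Zheng} reads
\begin{equation}\label{their}
\begin{aligned}
&\mathsf S_0\mathbf x^k+(\mathsf P-\mathsf Q)\mathbf C(\mathsf R\mathbf x^k)+\mathsf Q\,\mathbf C(\mathsf P^\top\mathbf x^k)=\mathsf M\mathbf z^k,\\
&\mathbf z^{k+1}=\mathbf z^k-\gamma\mathsf M^\top\mathbf x^k .
\end{aligned}
\end{equation}
Here $\mathsf M\in\mathbb R^{n\times(n-1)}$, $\mathsf P,\mathsf Q,\mathsf R^\top\in\mathbb R^{n\times l}$, and $\mathsf S_0$ is lower triangular with positive diagonal. By \cite[Assumption 3.1]{Zheng},
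\begin{equation}\label{theirs}
\ker\mathsf M^\top=\mathbb R\mathbf 1,\qquad(\mathsf S_0+\mathsf S_0^\top)\mathbf 1=0,\qquad \mathsf P^\top\mathbf 1=\mathsf Q^\top\mathbf 1=\mathsf R\mathbf 1=\mathbf 1 .
\end{equation}
The key estimate \cite[Lemma 4.2]{Zheng} uses the monotonicity of $\mathbf C$ only between $\mathsf P^\top\mathbf x$ and a solution. If all columns of $\mathsf P$ are equal, then all $C_j$ are evaluated at one common point, and a monotone sum suffices for that estimate. In every other case the method can diverge.

\begin{theorem}\label{zheng}
Let \eqref{theirs} hold, and suppose that two columns of $\mathsf P$ differ. For all $\gamma,\varepsilon>0$, there are linear maps $C_1,\dots,C_l$ on $\mathbb R^2$, of norm at most $\varepsilon$ and with an invertible skew sum, such that $\|\mathbf z^k\|$ in \eqref{their} grows geometrically for some $\mathbf z^0$.
\end{theorem}

\begin{proof}
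Let $C_j$ be multiplication by $c_j\in\mathbb C$. The first line of \eqref{their} becomes $\mathsf S\mathbf x^k=\mathsf M\mathbf z^k$, where
\[
\mathsf S=\mathsf S_0+(\mathsf P-\mathsf Q)\diag(c)\mathsf R+\mathsf Q\diag(c)\mathsf P^\top .
\]
With $b=\mathsf S_0\mathbf 1$, \eqref{theirs} gives
\[
\mathsf S\mathbf 1=b+\mathsf Pc,\qquad \mathsf S^\top\mathbf 1=-b+\mathsf Pc,\qquad \mathbf 1^\top\mathsf S\mathbf 1=\sum_jc_j .
\]
Say that $p=\mathsf P(e_1-e_2)\ne0$, and note that $p\perp\mathbf 1$. Choose
\[
c=\beta e^{\ii\pi/4}(e_1-e_2)+\ii\omega e_1 .
\]
Here $\beta\in(0,\varepsilon)$ is fixed so small that $\mathsf S$ is invertible for real $\omega$ near $0$. Let $\mathsf M^+$ be the pseudoinverse of $\mathsf M$, and let $\mathsf X=(\mathsf M^+)^\top\mathsf M^+$, which is positive definite on $\mathbf 1^\perp$. Consider
\[
f(\nu,\omega)=\mathbf 1^\top\mathsf S(I+\nu\mathsf X\mathsf S)^{-1}\mathbf 1 .
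\]
Then $f(0,\omega)=\ii\omega$, and
\[
a:=\partial_\nu f(0,0)=b^\top\mathsf Xb-\ii\beta^2p^\top\mathsf Xp
\]
is not real. The implicit function theorem gives a root $\nu=-\ii\omega/a+O(\omega^2)$ of $f$. It has positive real part for small $\omega\neq0$ of a suitable sign.

Put $\mathbf x=(I+\nu\mathsf X\mathsf S)^{-1}\mathbf 1$ and $\mathbf z=\mathsf M^+\mathsf S\mathbf x$. Since $\mathbf 1^\top\mathsf S\mathbf x=0$, we have $\mathsf M\mathbf z=\mathsf S\mathbf x\ne0$. Also $\mathsf M^\top\mathbf x=-\nu\mathbf z$. Starting from $\mathbf z^0=\mathbf z$, we get $\mathbf z^k=(1+\gamma\nu)^k\mathbf z$ with $|1+\gamma\nu|>1$. The sum of the $C_j$ is multiplication by $\ii\omega$.
\end{proof}

\subsection{Time-invariant gossip methods}

Let $W$ be a symmetric stochastic mixing matrix. A \emph{time-invariant linear gossip method} with $q$ evaluations per iteration has the form
\begin{equation}\label{lti}
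\begin{aligned}
\mathbf x^k&=\mathsf C(W)\mathbf z^k+\mathsf D(W)\mathbf f^k,\qquad f^k_{p,i}=F_i(x^k_{p,i})\quad(1\le p\le q),\\
\mathbf z^{k+1}&=\mathsf A(W)\mathbf z^k+\mathsf B(W)\mathbf f^k .
\end{aligned}
\end{equation}
Here $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ are matrices of real polynomials, $\mathsf D$ is strictly lower triangular, and $W$ acts on the agent index $i$. The memory and the degrees are arbitrary but finite. A method with periodic coefficients has this form if one period is taken as an iteration. Put
\[
\mathsf G(\zeta,\lambda)=\mathsf D(\lambda)+\mathsf C(\lambda)(\zeta I-\mathsf A(\lambda))^{-1}\mathsf B(\lambda).
\]
We call the method \emph{consistent} if
\begin{equation}\label{cons}
\mathsf G(\zeta,1)=-\frac{\mathbf 1b^\top}{\zeta-1}+\mathsf G_0(\zeta),\qquad \eta:=b^\top\mathbf 1>0,
\end{equation}
where $b\in\mathbb R^q$ and $\mathsf G_0$ has no pole at $1$. This says that, for a single agent, the method discretizes $\dot x=-F(x)$ with stepsize $\eta$. Extragradient and reflected methods with gradient tracking are examples, with any fixed number of gossip steps per iteration.

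We construct a cycle and then interpolate operators through it, in the spirit of \cite{Goujaud}.

\begin{theorem}\label{cycle}
Fix a consistent method \eqref{lti}. Take two agents, and let $W$ have eigenvalues $1$ and $\lambda$. For all but finitely many $\lambda\in(-1,1)$, and for every $L>0$, there are $L$-Lipschitz continuous operators $F_+,F_-$ on $\mathbb R^4$ with the following properties. Their sum is linear and skew, and the method has a periodic orbit all of whose evaluation points are at distance at least $1/2$ from $\zer(F_++F_-)$.
\end{theorem}

\begin{proof}
The orbit combines a slow rotation common to both agents with a small fast disagreement.

\emph{The slow part.} For small $\omega>0$, we look for a small $c\in\mathbb C$ such that
\[
e^{\ii\omega}-1+c\,b^\top X=0,\qquad\text{where }X=(I-c\,\mathsf G_0(e^{\ii\omega}))^{-1}\mathbf 1 .
\]
The implicit function theorem gives $c=-\ii\omega/\eta+O(\omega^2)$. By \eqref{cons}, $X=\mathsf G(e^{\ii\omega},1)\,cX$. With the real numbers $t_p=-(\mathsf G_0(1)\mathbf 1)_p/\eta$, we have
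\begin{equation}\label{slow}
\operatorname{Re}c=O(\omega^2),\qquad X_p=e^{\ii\omega t_p}+O(\omega^2).
\end{equation}

\emph{The fast part.} Define
\[
Y_p=e^{-\ii\nu t_p}\sum_{r=1}^q\mathsf G_{pr}(e^{\ii\nu},\lambda)e^{\ii\nu t_r}.
\]
For $\lambda=1$, \eqref{cons} gives $\nu Y_p\to\ii\eta$ as $\nu\to0$. Fix $\nu=2\pi/N_0$, with $N_0$ a large integer. Then, at $\lambda=1$, the matrix $e^{\ii\nu}I-\mathsf A(\lambda)$ is invertible and $Y_p+Y_r\ne0$ for all $p,r$. The functions involved are rational in $\lambda$. So both properties hold for all but finitely many $\lambda$, and we fix such a value.

\emph{The orbit.} Let $\omega=2\pi/N$, where $N$ is a large multiple of $N_0$; then $e^{\ii\omega}I-\mathsf A(1)$ is invertible. For $\epsilon>0$, define points and values in $\mathbb C^2$ by
\[
x^k_{p,\pm}=\big(X_pe^{\ii\omega k},\ \pm\epsilon\omega Y_pe^{\ii\nu(k+t_p)}\big),\qquad
f^k_{p,\pm}=\big(cX_pe^{\ii\omega k},\ \pm\epsilon\omega e^{\ii\nu(k+t_p)}\big).
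\]
In the first coordinate, $W$ acts as $1$, and we take $\mathbf z^k=(e^{\ii\omega}I-\mathsf A(1))^{-1}\mathsf B(1)\mathbf f^k$. In the second, $W$ acts as $\lambda$, and we take $\mathbf z^k=(e^{\ii\nu}I-\mathsf A(\lambda))^{-1}\mathsf B(\lambda)\mathbf f^k$. These sequences have period $N$ and satisfy both linear equations in \eqref{lti}.

\emph{The operators.} Let $S(x',x'')=(\ii(\operatorname{Im}c)x',0)$ and $F_\pm=S\pm Q$. We have $F_\pm(x^k_{p,\pm})=f^k_{p,\pm}$ provided that
\begin{equation}\label{Q}
Q(x^k_{p,\pm})=\big(\pm(\operatorname{Re}c)X_pe^{\ii\omega k},\ \epsilon\omega e^{\ii\nu(k+t_p)}\big).
\end{equation}
Let $\beta$ be the least positive number of the form $t_p-t_r+m$ with $m\in\mathbb Z$, and take $\epsilon=\beta L/12$. Call $k+t_p$ modulo $N$ the phase of $x^k_{p,\pm}$. We compare two of the prescriptions in \eqref{Q}, using \eqref{slow} and taking $N$ large.
\begin{itemize}
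\item If the phases differ, the points are at least $\beta\omega/2$ apart. The values are at most $3\epsilon\omega=\beta L\omega/4$ apart.
\item If the phases and the agents agree, the second coordinates of the values agree. So the values differ by at most $|\operatorname{Re}c|$ times the distance between the points.
\item If the phases agree and the agents differ, the points are at least $\epsilon\omega|Y_p+Y_r|$ apart. The values are $O(\omega^2)$ apart.
\end{itemize}
Hence, for large $N$, \eqref{Q} defines an $L/2$-Lipschitz map on a finite set. By Kirszbraun's theorem, it extends to $\mathbb R^4$ with the same constant. Also $\|S\|\le L/2$ for large $N$, so $F_\pm$ are $L$-Lipschitz continuous. Their sum $2S$ is skew, with zero set $\{0\}\times\mathbb C$. The distance from $x^k_{p,\pm}$ to this set is $|X_p|\ge1/2$.
\end{proof}

The states $\mathbf z^k$ of this orbit have mean zero over a period. So every linear quantity conserved by the method vanishes on the orbit. In particular, the failure is not caused by a violation of the tracking identity.

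\end{document}
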